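# Heat Dimension and Persistence: From Local Signatures to Long Bars

Claude

*Autonomous unpublished manuscript*

## Abstract

The heat dimension of Wang, Tian and Coskunuzer is a local statistic computed from pairwise distances. We show that it limits how much persistent topology a point cloud can carry. Let $X$ be a finite subset of any Euclidean space and let $c>1$. The number of bars in the Čech barcode of $X$ with death-to-birth ratio above $c$, summed over all homological degrees and all scales, is at most
$$C\sum_{x\in X}\exp\Big(\frac{C\,D_x}{c^2-1}\Big).$$
Here $D_x$ is the peak heat dimension at $x$, taken to be at least $1$, and $C$ is an absolute constant. No manifold or sampling assumption is needed.

In particular, $m$ points have at most $Cm^{1+C/(c^2-1)}$ such bars, which is nearly linear for large $c$. We also prove a radius-limited form of the inequality. For every $c>1$ and all sufficiently large heat dimensions, the exponent in that form is optimal up to the value of $C$.

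## 1 Introduction

Geometry often bounds topology by integrating a local quantity: total absolute curvature, for instance, bounds the sum of the Betti numbers of a closed submanifold. Point clouds have both a standard topological summary, the barcode, and many local descriptors. It is less clear how the second constrain the first.

Wang, Tian and Coskunuzer (2026) describe a cloud $X=\{x_1,\dots,x_m\}\subset\mathbb R^n$ through its Gaussian field and its *heat dimension*,
$$F(x,t)=\sum_{i}e^{-\|x-x_i\|^2/4t},\qquad d_{\rm heat}(x,t)=2t\,\partial_t\log F(x,t)=\frac{\sum_i\|x-x_i\|^2e^{-\|x-x_i\|^2/4t}}{2t\,F(x,t)}.$$
They prove that $d_{\rm heat}$ estimates the dimension of a sampled smooth manifold. They also find that their signatures perform well on benchmarks designed for persistence, and they leave the combination of the two theories open.

We prove an inequality between the two. Each point receives a budget that depends only on its own heat-dimension profile, and the number of long bars is at most the sum of the budgets. The main difficulty lies in high degrees. A neighborhood of dimension $d$ may contain $e^{d}$ points and $e^{dk}$ simplices of degree $k$, whereas for large $c$ we can afford only $e^{O(d/c^2)}$ cells per point in all degrees together.

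Our contributions are:

- **A pointwise heat-dimension bound** on the long bars of every finite Euclidean cloud, for every ratio $c>1$, in all degrees at once (Theorem 1).
- **Nearly linear barcodes in high dimension.** There are at most $Cm^{1+C/(c^2-1)}$ bars of ratio above $c$. In doubling dimension $d\ge1$, at most $Cm$ bars have ratio above $\sqrt{1+d}$ (Corollary 2).
- **Matching examples** for the exponent of the radius-limited bound, at every $c>1$ and for heat dimension large in terms of $c$ (Theorem 4).

## 2 Related Work

**Counting bars.** Edelsbrunner and Pach (2024) determine the order of the largest Betti numbers of Čech complexes in fixed dimension. Edelsbrunner, Kahle and Kanazawa (2024) show that only $O(m)$ classes persist from radius $1$ to $1+\varepsilon$, with a constant of the form $(\sqrt n/\varepsilon)^{O(nk)}$ in degree $k$. Balitskiy, Coskunuzer and Mémoli (2024) bound the lengths of bars by geometric widths. We bound their number.

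**Sparse filtrations.** A small approximate filtration has few long bars. Sparsification gives size $m\,\varepsilon^{-O(dk)}$ in degree $k$ and dimension $d$ (Sheehy, 2013; Kerber and Sharathkumar, 2013). Digitization gives $m\,2^{O(n\log n+nk)}\varepsilon^{-O(n)}$ (Choudhary, Kerber and Raghvendra, 2019b). Random projection reduces $n$ in terms of $\log m$ or of Gaussian width (Sheehy, 2014; Lotz, 2019). Choudhary, Kerber and Raghvendra (2019a) obtain polynomial size in all degrees with a polylogarithmic approximation factor. Our bound has no dependence on $k$ or $n$, is polynomial at every fixed ratio, and lets the dimension vary from point to point.

**Borrowed tools.** Our random Gaussian bumps are those of Smith's max-stable process; see Kabluchko, Schlather and de Haan (2009). Their use is inspired by the hashing scheme of Andoni and Indyk (2006), where the exponent $1/c^2$ governs pairs of points. We also use region growing (Awerbuch, 1985) and variance thickenings (Adams, Mémoli, Moy and Wang, 2024). The examples use graph codes (Tanner, 1981; Sipser and Spielman, 1996) and mod-2 homology covers (Arzhantseva, Guentner and Špakula, 2012; Ostrovskii, 2012). McCabe (2026) uses graphs of high girth for Rips lower bounds in general metric spaces.

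## 3 Heat Dimension Bounds on Persistence

### 3.1 Overview

The argument passes through two intermediate quantities:
$$\text{heat dimension}\longrightarrow\text{local Gaussian width}\longrightarrow\text{cells of a random cubical complex}\longrightarrow\text{long bars}.$$
This section states the results, and Appendix A proves them. Homology is taken over any fixed field. Balls are closed unless stated otherwise, and $C$ denotes absolute constants that may change from line to line.

### 3.2 Long Bars and Peak Heat Dimension

**Long bars.** Write $X^r=\bigcup_{x\in X}B(x,r)$, and let $\check C_r(X)$ be the nerve of these balls. For $c>1$ and $R\in(0,\infty]$, define
$$B_c(X;R)=\#\{\text{bars }[b,b')\text{ of }H_*(X^r),\text{ in any degree, with }b'>cb\text{ and }cb\le R\}.$$
Thus $B_c(X)=B_c(X;\infty)$ counts all bars of ratio above $c$.

**Peak heat dimension.** For $x\in X$ put
$$D_x(R)=\max\Big\{1,\ \sup_{t>0}\min\big(d_{\rm heat}(x,t),\,R^2/t\big)\Big\},\qquad D_x=D_x(\infty).$$
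The mean squared distance seen by the kernel at time $t$ is $2t\,d_{\rm heat}$. The cap $R^2/t$ therefore discounts structure much farther away than $R$.

### 3.3 The Main Inequality

**Informal statement.** A point of heat dimension $D$ accounts for at most $e^{O(D/(c^2-1))}$ bars of ratio above $c$, up to a constant factor.

**Theorem 1 (Heat dimension bounds the barcode).** *For every $n$, every finite $X\subset\mathbb R^n$, every $c>1$ and every $R\in(0,\infty]$,*
$$B_c(X;R)\le C\sum_{x\in X}\exp\Big(\frac{C\,D_x(R)}{c^2-1}\Big).$$

**Corollary 2.** *Let $X\subset\mathbb R^n$ have $m$ points and doubling dimension at most $d$, where $d\ge1$. For every $c>1$,*
$$B_c(X)\le C\,m^{1+C/(c^2-1)}\qquad\text{and}\qquad B_c(X)\le C\,m\,e^{Cd/(c^2-1)}.$$

### 3.4 A Single-Scale Inequality

The Gaussian width of a compact set $A$ is $w(A)=\mathbb E\sup_{a\in A}\langle G,a\rangle$, where $G$ is a standard Gaussian vector. For a finite set $Y$ with a total order $\preceq$, let
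$$Y_y(s)=\{y'\in Y:\ y'\preceq y,\ \|y'-y\|\le s\},\qquad w_y(s)=w(Y_y(s)).$$
Let $\beta^{r,R}(Y)$ be the rank of $H_*(Y^r)\to H_*(Y^R)$, summed over all degrees.

**Theorem 3 (Local width bounds persistent rank).** *For every finite totally ordered $Y\subset\mathbb R^n$ and all $0<r<R<\infty$,*
$$\beta^{r,R}(Y)\le C\sum_{y\in Y}\exp\Big(\frac{Cr^2}{R^2-r^2}\cdot\frac{w_y(6R)^2}{R^2}\Big).$$

The order is what makes Theorem 1 pointwise. When points are sorted by heat dimension, each is compared only with neighbors whose dimension is no larger than its own.

## 4 Sharpness

### 4.1 Results

**Theorem 4 (The exponent is optimal).** *There are absolute constants $a>0$ and $c_1>1$ with the following property. For every $c>1$ and every $D\ge D_0(c)$, there are a finite Euclidean cloud $X$ and $R\in(0,\infty]$ such that $D_x(R)\le D$ for all $x\in X$, and*
$$B_c(X;R)\ge |X|\exp\Big(\frac{aD}{c^2-1}\Big).$$
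*For $c\le c_1$ one may take $R=\infty$.*

The proof is in Appendix B. Near $c=1$, the bars are high-degree voids indexed by the words of a code. For larger $c$, they are loops in a graph of high girth.

### 4.2 Discussion

The right side of Theorem 1 is a pooled statistic of the heat-dimension profiles, taken over all diffusion times. It gives only an upper bound, since a densely sampled convex body can have high dimension and little persistent topology. The constants in our proof are very large, and we make no algorithmic claim.

For $c>c_1$ our examples use a finite $R$. They do not settle whether the exponent $1+C/c^2$ in Corollary 2 is optimal as $c\to\infty$.

## 5 Conclusion

The heat dimensions at the data points bound the number of long Čech bars of any finite Euclidean cloud, in all degrees and independently of the ambient dimension. Two natural questions remain: to find the best constant in the exponent, and to use the log-Hessian signatures to remove flat regions from the sum.

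## References

- H. Adams, F. Mémoli, M. Moy, Q. Wang. The persistent topology of optimal transport based metric thickenings. *Algebr. Geom. Topol.*, 2024.
- A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
- G. Arzhantseva, E. Guentner, J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- A. Balitskiy, B. Coskunuzer, F. Mémoli. Geometric bounds for persistence. arXiv:2403.13980, 2024.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Choudhary, M. Kerber, S. Raghvendra. Polynomial-sized topological approximations using the permutahedron. *Discrete Comput. Geom.*, 2019a.
- A. Choudhary, M. Kerber, S. Raghvendra. Improved topological approximations by digitization. *SODA*, 2019b.
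- H. Edelsbrunner, M. Kahle, S. Kanazawa. Maximum persistent Betti numbers of Čech complexes. arXiv:2409.05241, 2024.
- H. Edelsbrunner, J. Pach. Maximum Betti numbers of Čech complexes. *SoCG*, 2024.
- P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Z. Kabluchko, M. Schlather, L. de Haan. Stationary max-stable fields associated to negative definite functions. *Ann. Probab.*, 2009.
- M. Kerber, R. Sharathkumar. Approximate Čech complex in low and high dimensions. *ISAAC*, 2013.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
- M. Lotz. Persistent homology for low-complexity models. *Proc. R. Soc. A*, 2019.
- K. McCabe. Lower bounds for approximating the Vietoris–Rips filtration. arXiv:2607.06524, 2026.
- M. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 2012.
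- D. Sheehy. Linear-size approximations to the Vietoris–Rips filtration. *Discrete Comput. Geom.*, 2013.
- D. Sheehy. The persistent homology of distance functions under random projection. *SoCG*, 2014.
- M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 1996.
- R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory*, 1981.
- Y. Wang, Y. Tian, B. Coskunuzer. Heat Field Signatures: From point clouds to smooth geometry. arXiv:2609.07975, 2026.

# Appendix

## A Proofs of the Upper Bounds

We use the nerve theorem, which identifies $X^r$ with $\check C_r(X)$ compatibly with inclusions. A point of a simplicial complex on $Y$ is a probability vector $p$ on $Y$, with barycenter $\pi p=\sum_yp_y\,y$.

Gaussian width is unchanged by translation and by taking convex hulls. For compact $A\subset B(y,\varrho)$ and $S=\sup_{a\in A}\langle G,a-y\rangle$, we use the following standard facts (Boucheron, Lugosi and Massart, 2013):

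- **Concentration.** For $\lambda,u\ge0$, $\mathbb Ee^{\lambda S}\le e^{\lambda w(A)+\lambda^2\varrho^2/2}$ and $\mathbb P(S\ge w(A)+u)\le e^{-u^2/2\varrho^2}$.
- **Finite sets.** $w(A)\le\varrho\sqrt{2\log|A|}$.
- **Sudakov.** A $u$-separated subset of $A$ has at most $\exp(Cw(A)^2/u^2)$ points.
- **Dudley.** $w(A)\le C\int_0^\infty\sqrt{\log\operatorname{Cov}(A,u)}\,du$, where $\operatorname{Cov}$ is the covering number.

### A.1 Large Ratios

**Proposition 5.** *There is an absolute $c_0>1$ such that, for every finite totally ordered $Y\subset\mathbb R^n$ and $R\ge c_0r>0$,*
$$\beta^{r,R}(Y)\le C\sum_{y\in Y}\exp\big(Cr^2w_y(2R)^2/R^4\big).$$

*Proof.* Fix
$$\delta=10^{-6},\qquad M=10^{15},\qquad \rho=10^{-11},\qquad c_0=800/\rho.$$
The statement is scale invariant, so assume $2r=\rho$. Put $\Lambda=R/2\ge200$, and define
$$Q_y=\operatorname{conv}Y_y(\rho),\qquad Q_y^+=Q_y+B(0,\rho/\sqrt n),\qquad U=\bigcup_yQ_y.$$
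Then $\pi$ maps $\check C_r(Y)$ into $U$. Also $Q_y^+\subset B(y,2\rho)$ and $w(Q_y^+)\le w_y(\rho)+\rho$. Set
$$K_y=1+1600\,\frac{w_y(3\Lambda)^2}{\Lambda^4},\qquad I_y=\big\lceil\max\{K_y,\ Mw_y(\rho)^2\}\big\rceil .$$
It suffices to factor $\check C_r(Y)\to\check C_R(Y)$, up to homotopy, through a complex with at most $C\sum_ye^{K_y}$ cells.

**Step 1: random bumps.** Take a Poisson process of pairs $(a,s)\in\mathbb R^n\times\mathbb R$ with intensity $(2\pi)^{-n/2}e^{-s}\,da\,ds$. Each pair defines a *feature* $v(z)=s-\|z-a\|^2/2$. Fix a base point $y$ and write $G_v=a-y$. Then
$$v(z)=v(y)+\langle G_v,z-y\rangle-\tfrac12\|z-y\|^2. \tag{1}$$
By a change of variables, the pairs $(v(y),G_v)$ form a Poisson process with intensity $e^{-u}du\otimes N(0,I)$, whatever the base point.

We use the Mecke formula (Last and Penrose, 2017): the expected sum of a nonnegative function over ordered tuples of distinct features is its integral against the product intensity.

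Fix a compact set $Q\subset B(y,\varrho)$ and a level $\theta$. Call $v$ *unsettled at* $z$ if
$$v(y)\ge\theta\ \text{ and }\ v(z)\le\theta+2\delta,\qquad\text{or}\qquad v(y)<\theta\ \text{ and }\ v(z)\ge\theta.$$
A finite set of features is *unsettled* if all its members are unsettled at one common $z\in Q$. This property depends only on the set itself, and it passes to subsets.

Let $E_\ell$ be the expected number of unsettled sets of size $\ell$. We claim that for every $\lambda\ge2$,
$$E_\ell\le\frac1{\ell!}\Big(\frac{3e^{-\theta}}{\lambda}\Big)^{\ell}\exp\Big(\lambda\sqrt\ell\,w(Q)+\ell(\lambda^2\varrho^2+2\lambda\delta)\Big). \tag{2}$$
Indeed, put $\sigma_v=-1$ if $v(y)\ge\theta$, and $\sigma_v=1$ otherwise. By (1), an unsettled set $T$ of size $\ell$ satisfies
$$\sum_{v\in T}|v(y)-\theta|\le\sup_{z\in Q}\Big\langle\sum_{v\in T}\sigma_vG_v,\ z-y\Big\rangle+\ell\,(2\delta+\varrho^2/2).$$
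Bound the indicator of this event by $\exp(\lambda(\text{right side}-\text{left side}))$, and apply the Mecke formula. Given the values $v(y)$, the signed sum is distributed as $\sqrt\ell\,G$, so concentration applies. Each value then contributes
$$\int e^{-\lambda|u-\theta|}e^{-u}\,du=\frac{2\lambda}{\lambda^2-1}e^{-\theta}\le\frac{3e^{-\theta}}\lambda.$$
This proves (2).

Now take $Q=Q_y^+$, and let $Z_\theta(x)=\sum_Tx^{|T|}$, summed over all unsettled sets. Suppose $J\ge I_y$ and $\theta\ge-\log J$. Use (2) with $\lambda=1/\delta$ and $\varrho=2\rho$, together with $\lambda\sqrt\ell\,w\le\ell+\lambda^2w^2/4$. This gives
$$\mathbb EZ_\theta(6)\le\exp\Big(\frac{(w_y(\rho)+\rho)^2}{4\delta^2}+18e^4\delta J\Big)\le e^{1+J/500}. \tag{3}$$
For two unsettled sets $T,T'$, split $T'$ into $T'\cap T$ and $T''=T'\setminus T$. Hence $Z_\theta(2)^2\le\sum6^{|T|}2^{|T''|}$, summed over disjoint unsettled pairs $T,T''$. By the Mecke formula the expectation of this sum factors, so
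$$\big(\mathbb EZ_\theta(2)^2\big)^{1/2}\le e^{1+J/500}. \tag{4}$$

**Step 2: good levels.** Let $J\ge I_y$ be an integer and put $\theta=-\log J$. Call a feature *typical* if $\theta\le v(y)\le\theta+1$. Call $J$ *good for* $y$ if the following three conditions hold.

- **(G1)** At each $z\in Q_y^+$, at most $3J$ features have $v(z)\ge\theta$.
- **(G2)** At each $z\in Q_y^+$, at least $J/4$ typical features have $v(z)\ge\theta+\delta$.
- **(G3)** At each $z'\in\operatorname{conv}Y_y(3\Lambda)$ with $\|z'-y\|\ge\Lambda/2$, fewer than $J/4$ typical features have $v(z')\ge\theta-5$.

We claim that
$$\mathbb P(J\text{ is not good for }y)\le Ce^{-J/100}. \tag{5}$$

The number of features with $v(y)\ge\theta$ is Poisson with mean $J$. The number of typical features is Poisson with mean $(1-e^{-1})J$. By the Chernoff bounds, the first is at most $2J$ and the second is at least $J/2$, except with probability $2e^{-J/100}$. By (3), an unsettled set of size at least $J/4$ exists with probability at most $e^{1+J/500}6^{-J/4}$. Outside these events, (G1) and (G2) hold.

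If (G3) fails, then by (1) there are $\ell=\lceil J/4\rceil$ typical features and a point $z'$ with
$$\Big\langle\sum G_v,\ z'-y\Big\rangle\ge\ell(\Lambda^2/8-6)\ge\ell\Lambda^2/10.$$
Since $J\ge K_y$, we have $w_y(3\Lambda)\le\sqrt\ell\,\Lambda^2/20$. By concentration, the expected number of such sets is at most
$$\frac{J^\ell}{\ell!}\,e^{-\ell\Lambda^2/7200}\le(4e)^\ell e^{-5\ell}\le e^{-J/4}.$$
This proves (5).

Let $J_y$ be the least integer $J\ge I_y$ such that every integer from $J$ onward is good for $y$. It is almost surely finite. For $J>I_y$, the event $J_y=J$ forces $J-1$ not to be good, so
$$\mathbb P(J_y=J)\le Ce^{-J/100}\qquad(J>I_y). \tag{6}$$

**Step 3: a map to a cube.** Choose continuous functions $\chi_y:\mathbb R^n\to[0,1]$ that equal $1$ on $Q_y$ and vanish outside $Q_y^+$. For $z\in U$ define
$$\kappa(z)=\max_yJ_y\chi_y(z),\qquad \Phi_v(z)=\min\Big\{1,\ \max\Big\{0,\ \frac{v(z)+\log\kappa(z)}{\delta}\Big\}\Big\}.$$
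If $z\in Q_y$, then $\kappa(z)\ge J_y\ge1$. Each $z\in U$ also has an *owner*, namely a chosen $y$ attaining the maximum. The owner satisfies $z\in Q_y^+$ and $\kappa(z)\le J_y$.

Almost surely, only finitely many features exceed any given level somewhere on $U$. So $\Phi=(\Phi_v)_v$ is a continuous map from $U$ to a finite-dimensional cube. We write faces of the cube as words in $\{0,*,1\}$. Let $\tau(z)$ be the smallest closed face containing $\Phi(z)$.

We claim that for $z,z'\in U$,
$$\Lambda<\|z-z'\|\le2\Lambda\quad\Longrightarrow\quad\tau(z)\cap\tau(z')=\varnothing. \tag{7}$$
Say $z\in Q_y$ and $z'\in Q_{y'}$, where by symmetry $y'\preceq y$. Then $z'\in\operatorname{conv}Y_y(3\Lambda)$ and $\|z'-y\|\ge\Lambda/2$. Suppose the two faces meet. Then every coordinate that equals $1$ at one of the two points is nonzero at the other.

By (G2) for $y'$ at $\lfloor\kappa(z')\rfloor$, at least $\kappa(z')/8$ coordinates equal $1$ at $z'$. By (G1) for $y$ at $\lceil\kappa(z)\rceil$, at most $6\kappa(z)$ coordinates are nonzero at $z$. With $J=\lfloor\kappa(z)\rfloor$, it follows that
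$$\kappa(z')\le48\kappa(z)\le96J<e^5J.$$
The typical features supplied by (G2) for $y$ and $J$ have coordinate $1$ at $z$. They therefore satisfy $v(z')>-\log\kappa(z')>-\log J-5$. This contradicts (G3) and proves (7).

**Step 4: the complex.** For a face $\tau$, let $U_\tau=\{z\in U:\tau\subset\tau(z)\}$. By (7), the relation $\|z-z'\|\le\Lambda$ is an equivalence relation on $U_\tau$. Call its classes *clusters*. There are finitely many, because $U$ is bounded.

Form a finite cell complex $L$ with one copy $(\tau,E)$ of the cube $\tau$ for each cluster $E$ of $U_\tau$. For $\tau'\subset\tau$, the corresponding face of $(\tau,E)$ is $(\tau',E')$, where $E'$ is the cluster of $U_{\tau'}$ containing $E$.

Let $f(z)$ be the point $\Phi(z)$ in the cell $(\tau(z),[z])$. If $z_i\to z$, then eventually $\tau(z)\subset\tau(z_i)$ and $\|z_i-z\|\le\Lambda$. The cell of $z$ is then a face of the cell of $z_i$. Hence $f:U\to L$ is continuous.

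Send the barycenter of each cell $(\tau,E)$ to a point of $Y$ within distance $\rho$ of some point of $E$. If $z\in E$, the barycenters of all faces of $(\tau,E)$ are sent into $B(z,\Lambda+\rho)\subset B(z,R)$. We thus obtain a simplicial map $g$ from the barycentric subdivision of $L$ to $\check C_R(Y)$.

For $p\in\check C_r(Y)$, both $p$ and $gf(\pi p)$ are supported in $B(\pi p,R)$. The segment between them lies in $\check C_R(Y)$, so $gf\pi$ is homotopic to the inclusion. Therefore $\beta^{r,R}(Y)$ is at most the number of cells of $L$.

**Step 5: counting by owner.** Let $\mathcal F_y$ be the set of faces contained in $\tau(z)$ for some $z$ owned by $y$. Within any subset of $U$ of diameter at most $\Lambda$, a face determines its cluster. So the points owned by $y$ give rise to at most $|\mathcal F_y|$ cells.

Suppose $J_y=J$ and $y$ owns $z$. There is a level $\theta\in\{-\log J+i\delta:0\le i\le\delta^{-1}\log J\}$ with $\theta\le-\log\kappa(z)<\theta+\delta$. At this level, every feature that is not unsettled at $z$ has $\Phi_v(z)=\mathbf 1[v(y)\ge\theta]$. Thus each face of $\tau(z)$ differs from this fixed word on an unsettled set, with two possible letters at each position of that set. Hence $|\mathcal F_y|\le\sum_\theta Z_\theta(2)$.

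By (4), (6) and Cauchy–Schwarz,
$$\mathbb E\big[|\mathcal F_y|\,\mathbf 1_{J_y>I_y}\big]\le C\sum_{J\ge1}(1+\log J)\,e^{J/500-J/200}\le C,\qquad \mathbb E\big[|\mathcal F_y|\,\mathbf 1_{J_y=I_y}\big]\le Ce^{I_y}.$$
Call $y$ *heavy* if $Mw_y(\rho)^2>K_y$. For every other $y$ we have $I_y\le K_y+1$, and these bounds suffice. It remains to show that heavy owners with $J_y=I_y$ contribute at most $C|Y|$ cells in expectation.

**Step 6: heavy owners share their cells.** Let $Q\subset B(y,\varrho)$ be compact and let $J\ge1$. Consider the faces whose nonzero positions form a set $T$ with $|T|\le3J$, such that $v(z)\ge-\log J$ for all $v\in T$ at one common $z\in Q$. Their expected number is at most
$$\exp\big(12J(1+\varrho^2)+4\sqrt J\,w(Q)\big). \tag{8}$$
To see this, split $T$ according to whether $v(y)\ge-\log J$. The expected number of choices for the upper part is at most $e^J$. The lower part is an unsettled set drawn from an independent portion of the process. By (2) with $\lambda=2$, the expected number of choices for it is at most
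$$\exp\big(\tfrac32J+2\sqrt{3J}\,w(Q)+12J(\varrho^2+\delta)\big).$$
Each $T$ supports at most $2^{3J}$ faces, and (8) follows.

Put $s_i=4^i\rho$. For each heavy $y$ there is an $i\ge0$ with
$$s_{i+1}\le\Lambda/4\qquad\text{and}\qquad w_y(s_{i+1})<16\,w_y(s_i).$$
Otherwise, iterating up to the last $s_i\le\Lambda/4$ would give $w_y(\rho)\le256\rho^2w_y(3\Lambda)/\Lambda^2$, and $y$ would not be heavy.

Take the least such $i$, and put $h=w_y(s_i)^2/s_i^2$ and $J=2I_y$. Minimality gives $w_y(s_i)\ge16^iw_y(\rho)$, and heaviness gives $J\le4Mw_y(\rho)^2$. With the width bound for finite sets, we obtain
$$16^iJ\le4M\rho^2h\le10^{-6}h,\qquad |Y_y(s_i)|\ge e^{h/2}. \tag{9}$$

Sort the heavy points into classes $(i,k)$, where $i$ is this index and $2^k\le I_y<2^{k+1}$. Within a class, take the last remaining point $y$ as a *leader*. Group with it all remaining points of the class within distance $2s_i$, remove the group, and repeat. This grouping is deterministic, and the sets $Y_y(s_i)$ of the leaders in one class are disjoint.

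Every member $y'$ of the group led by $y$ satisfies $I_{y'}\le J$ and
$$Q_{y'}^+\subset Q:=\operatorname{conv}Y_y(s_{i+1})+B(0,\rho/\sqrt n).$$
The set $Q$ lies in $B(y,5s_i)$, has diameter at most $\Lambda$, and has width at most $16s_i\sqrt h+\rho$. If $J_{y'}=I_{y'}$, then by (G1) every face in $\mathcal F_{y'}$ is among those counted in (8).

Since $s_i\le4^i$, (9) bounds the exponent in (8) by
$$(316\cdot10^{-6}+64\cdot10^{-3})\,h\le h/4.$$
The expected contribution of the whole group is therefore at most
$$e^{h/4}\le e^{-h/4}\,|Y_y(s_i)|\le e^{-16^i2^k}|Y_y(s_i)|.$$
Summing over leaders and classes gives at most $|Y|\sum_{i,k\ge0}e^{-16^i2^k}\le C|Y|$.

The expected number of cells of $L$ is thus at most $C\sum_ye^{K_y}$, and some realization meets this bound. ∎

### A.2 All Ratios: Proof of Theorem 3

For $R\ge c_0r$, the theorem follows from Proposition 5. Assume $R<c_0r$, and put $\xi=\sqrt{R^2-r^2}$.

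**The variance model.** For a probability vector $p$ on $Y$, let
$$V(p)=\sum_yp_y\|y-\pi p\|^2=\min_z\sum_yp_y\|y-z\|^2,\qquad P_R=\{p:V(p)\le R^2\}.$$
The function $V$ is concave. By the minimax theorem, its maximum on a face of the simplex is the squared radius of the smallest ball enclosing the vertices of that face. Hence $\check C_R(Y)\subset P_R$.

Each face outside $\check C_R(Y)$ has a relative interior point where $V>R^2$. By concavity, moving radially away from that point preserves the condition $V\le R^2$. Performing these radial retractions in order of decreasing dimension shows that $P_R$ deformation retracts onto $\check C_R(Y)$.

**Reduction to a large ratio.** Let $\mathcal N$ be a maximal subset of $\pi(\check C_r(Y))$ with pairwise distances at least $\xi/c_0$. For $a\in\mathcal N$, choose $p_a\in\check C_r(Y)$ with $\pi p_a=a$. Take a partition of unity $(\phi_a)$ on $\pi(\check C_r(Y))$ subordinate to the open balls of radius $\xi/c_0$ about these points. Consider
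$$\check C_r(Y)\xrightarrow{\ p\mapsto(\phi_a(\pi p))_a\ }\check C_{\xi/c_0}(\mathcal N)\subset\check C_\xi(\mathcal N)\xrightarrow{\ q\mapsto\sum_a q_ap_a\ }P_R .$$
The last map lands in $P_R$ because
$$V\Big(\sum_aq_ap_a\Big)=\sum_aq_aV(p_a)+\sum_aq_a\|a-\pi q\|^2\le r^2+\xi^2.$$
The same identity shows that the segment from $p$ to its image stays in $P_R$, since all barycenters involved lie within $\xi/c_0$ of $\pi p$. So the composite is homotopic to the inclusion.

Let $y(a)$ be the last point in the support of $p_a$. Order $\mathcal N$ by $y(a)$, breaking ties arbitrarily. Proposition 5 and the width bound for finite sets give
$$\beta^{r,R}(Y)\le\beta^{\xi/c_0,\xi}(\mathcal N)\le C\sum_{a\in\mathcal N}|\mathcal N_a(2\xi)|^{C}.$$

If $y(a)=y$, then $\mathcal N_a(2\xi)$ contains $a$ and lies in $\operatorname{conv}Y_y(4r+2\xi)\subset\operatorname{conv}Y_y(6R)$. By Sudakov's inequality, this hull contains at most $\exp(Cw_y(6R)^2/\xi^2)$ points of $\mathcal N$. Therefore
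$$\beta^{r,R}(Y)\le C\sum_y\exp\big(Cw_y(6R)^2/\xi^2\big).$$
Since $1\le c_0^2r^2/R^2$, the theorem follows. ∎

### A.3 From Heat Dimension to Width

**Lemma 6.** *Order $X$ so that $D_x(R)$ is nondecreasing. Then for all $x\in X$ and all finite $s\in(0,R]$,*
$$w(X_x(6s))\le Cs\sqrt{D_x(R)}. \tag{10}$$

*Proof.* Write $D=D_x(R)$ and $N(y,u)=|X\cap B(y,u)|$. Let $y\preceq x$. For $t\le R^2/4D$ we have $R^2/t>D$, so $d_{\rm heat}(y,t)\le D$.

Let $0<u\le s$. At time $t=u^2/4D$, the weighted mean of $\|y-x_i\|^2$ is $2t\,d_{\rm heat}(y,t)\le u^2/2$. By Markov's inequality, $B(y,u)$ carries at least half of the weight. Integrating $\partial\log F/\partial\log t\le D/2$ then gives
$$2N(y,u)\ge F\Big(y,\frac{u^2}{4D}\Big)\ge\Big(\frac us\Big)^DF\Big(y,\frac{s^2}{4D}\Big)\ge\Big(\frac us\Big)^De^{-169D}N(y,13s).$$

Consider points $y\in X_x(6s)$ with pairwise distances above $2u$. Their balls $B(y,u)$ are disjoint and lie in $B(x,7s)$, which in turn lies in each $B(y,13s)$. There are therefore at most $2e^{169D}(s/u)^D$ such points. Dudley's inequality gives (10). ∎

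### A.4 Summing over Scales: Proofs of Theorem 1 and Corollary 2

Order $X$ as in Lemma 6. There are $|X|$ bars in degree zero, so it remains to count bars of positive degree. For $j\in\mathbb Z$ put
$$q=\min\{c^{1/4},2\},\qquad r_j=q^j,\qquad R_j=c\,r_{j-1},\qquad\varepsilon_j=\tfrac12(r_{j+1}-r_j).$$
Then $(R_j/r_{j+1})^2-1=c^2/q^4-1\ge(c^2-1)/18$. Each positive-degree bar counted by $B_c(X;R)$ has $r_{j-1}<b\le r_j$ for some $j$ with $R_j\le R$, and it is still alive at $R_j$.

**One scale.** Choose nested sets $S_j\supset S_{j+1}$, each maximal among subsets of $X$ with pairwise distances above $\varepsilon_j$. For $z\in S_j$, let $\hat z$ be the first point of $X\cap B(z,\varepsilon_j/2)$. These points are distinct, and their balls of radius $r_{j+1}$ cover $X^{r_j}$.

Let $Y_j$ consist of those $\hat z$ whose ball meets another of these balls. Discarding isolated balls does not change homology in positive degrees. In those degrees, the map $H_*(X^{r_j})\to H_*(X^{R_j})$ therefore factors through $H_*(Y_j^{r_{j+1}})\to H_*(Y_j^{R_j})$. By Theorem 3 and (10), the number of bars assigned to $j$ is at most
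$$C\sum_{y\in Y_j}\omega(y),\qquad\text{where }\ \omega(y)=\exp\Big(\frac{CD_y(R)}{c^2-1}\Big).$$

**All scales.** Let $H$ be the least positive integer with $q^H(q-1)\ge12q$. Then $\varepsilon_{j+H}\ge6r_{j+1}$, and Bernoulli's inequality gives
$$H\le1+\frac{24}{(q-1)^2}\le Ce^{C/(c^2-1)}.$$
We claim that every final segment $A$ of the order satisfies
$$\sum_j|Y_j\cap A|\le3H|A|. \tag{11}$$

Suppose $z\in S_j$ and $\hat z\in Y_j\cap A$. Since $\hat z$ is the first point of $X\cap B(z,\varepsilon_j/2)$, this whole set lies in $A$. There is also another point $z'\in S_j$ with $\|z-z'\|\le3r_{j+1}\le\varepsilon_{j+H}/2$. We distinguish two cases.

- If $z'\notin A$, then $\varepsilon_j/2<\operatorname{dist}(z,X\setminus A)\le\varepsilon_{j+H}/2$. For a given $z\in A$, this holds for at most $H$ values of $j$.
- If $z'\in A$, then at least one of $z,z'$ lies outside $S_{j+H}$. If $z\in S_{j+H}$, it is the only point of $S_{j+H}$ within $\varepsilon_{j+H}/2$ of $z'$, so $z'$ determines it. At scale $j$ there are thus at most $2|A\cap(S_j\setminus S_{j+H})|$ such points $z$. Each point belongs to $S_j\setminus S_{j+H}$ for at most $H$ values of $j$.

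This proves (11). The weight $\omega$ is nondecreasing, so it is a nonnegative combination of indicators of final segments. Hence
$$B_c(X;R)\le|X|+3CH\sum_{x\in X}\omega(x).$$
Since $D_x(R)\ge1$, the factor $H$ can be absorbed by enlarging $C$. This proves Theorem 1. ∎

*Proof of Corollary 2.* We may assume $m\ge2$. At a data point $x$, let $p_i=e^{-\|x-x_i\|^2/4t}/F(x,t)$. Because $F(x,t)\ge1$,
$$d_{\rm heat}(x,t)=2\Big(-\sum_ip_i\log p_i-\log F(x,t)\Big)\le2\log m.$$
Theorem 1 now gives the first bound.

The proof of Theorem 1 used heat dimension only through (10). If $X$ has doubling dimension at most $d$, Dudley's inequality gives (10) with $d$ in place of $D_x(R)$, for any order and every $s$. This gives the second bound. ∎

## B Proof of Theorem 4

### B.1 Ratios Near One

**The code.** Take $k$ vertices and join each pair by the same number of parallel edges. Let $\ell$ be the common degree, which is a multiple of $k-1$, and let $n=k\ell/2$ be the number of edges. For $y\in\mathbb R^n$, write $y_i\in\mathbb R^\ell$ for its restriction to the edges at vertex $i$. Thus $\sum_i\|y_i\|^2=2\|y\|^2$.

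For large $\ell$, the Gilbert–Varshamov bound gives a binary linear code $\mathcal C_0\subset\{\pm1\}^\ell$ with rate at least $3/4$ and relative distance at least $1/25$. Let
$$\mathcal C=\{\sigma\in\{\pm1\}^n:\sigma_i\in\mathcal C_0\text{ for all }i\},\qquad E(y)=\sum_i\operatorname{dist}(y_i,\mathcal C_0)^2.$$
Counting linear constraints gives $|\mathcal C|\ge2^{k\ell/4}$. We claim that for $\sigma\in\mathcal C$,
$$\|y-\sigma\|^2\le n/1250\quad\Longrightarrow\quad\|y-\sigma\|^2\le101\,E(y). \tag{12}$$

Choose a word of $\mathcal C_0$ nearest to each $y_i$, and let $S$ be the set of vertices where this word differs from $\sigma_i$. For $i\in S$ we have $\|y_i-\sigma_i\|^2\ge\ell/25$, so $|S|\le k/50$. Each $i\in S$ then has at most $\ell/50$ edges leading into $S$. It therefore has at least $\ell/50$ edges leaving $S$ on which the chosen words at the two ends disagree.

Each such edge contributes at least $2$ to $E(y)$, so $E(y)\ge\ell|S|/25$. Finally, $2\|y-\sigma\|^2\le2E(y)+8\ell|S|$, which gives (12).

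**The cloud.** Let $\alpha=1/10$, and let $\eta>0$ be a small absolute constant. Distinct words of $\mathcal C_0$ make an angle of at least $4\alpha$. Consider the unit vectors of $\mathbb R^\ell$ at angle at least $\alpha$ from every word. Let $X_0$ be an $\eta$-net inside this set, with $|X_0|\le(3/\eta)^\ell$. Place a copy of $X_0$ in the coordinate subspace of each vertex, and let $X\subset S^{n-1}$ be the union of the copies.

Put $h(y)=\max_{x\in X}\langle x,y\rangle$ and $h_0=\sqrt\ell\cos\alpha$. Then $h\le h_0$ on $\mathcal C$. We show that the words of $\mathcal C$ lie in distinct components of
$$O=\{y:\|y\|^2=n,\ h(y)<(1+\eta)h_0\}.$$

Let $u\in\mathbb R^\ell$ be a unit vector at angle $\varphi$ from the nearest word. If $\varphi<\alpha$, move $u$ away from that word along a great circle until the angle is $\alpha$. With $a_0=(1-\cos\alpha)/\pi$, we obtain in all cases
$$\max_{x\in X_0}\langle x,u\rangle\ge\cos\big((\alpha-\varphi)_+\big)-\eta\ge(1+a_0\varphi-2\eta)\cos\alpha.$$

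For $y\in O$, let $s_i=\|y_i\|/\sqrt\ell$, and let $\varphi_i$ be the angle from $y_i$ to the nearest word (zero if $y_i=0$). Then
$$s_i(1+a_0\varphi_i-2\eta)\le1+\eta,\qquad \frac1k\sum_is_i^2=1.$$
Thus $\max_is_i\le1+C\eta$, and the average of $s_i$ is at least $1-C\eta$. It follows that the averages of $(1-s_i)^2$ and of $s_i\varphi_i$ are at most $C\eta$. Since $\operatorname{dist}(y_i,\mathcal C_0)\le\sqrt\ell\,(|1-s_i|+s_i\varphi_i)$, we get $E(y)\le C\eta n$.

Fix $\eta$ so small that, by (12), no point of $O$ is at squared distance exactly $n/1250$ from a word $\sigma\in\mathcal C$. Also by (12), all other words are farther than this from $\sigma$. So the words lie in distinct components of $O$.

**The bars.** For $0<r<1$, the complex $\check C_r(X)$ is also the nerve of the convex caps
$$\{u\in S^{n-1}:\langle u,x\rangle\ge\sqrt{1-r^2}\},\qquad x\in X.$$
For large $k$, put $\theta=h_0/\sqrt n=\sqrt{2/k}\,\cos\alpha$ and
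$$r^2=1-(1+\eta)^2\theta^2,\qquad r'^2=1-(1+\eta/2)^2\theta^2.$$
The complement of the caps at radius $r$ is $O/\sqrt n$. The complement at radius $r'$ is smaller, but still contains $\mathcal C/\sqrt n$. By the naturality of Alexander duality, at least $|\mathcal C|-1$ bars of degree $n-2$ contain $[r,r']$. Moreover, $r'^2/r^2\ge1+\eta/k$.

Take $k=\lfloor\eta/(c^2-1)\rfloor$, so that these bars have ratio above $c$. As in the proof of Corollary 2, $D_x\le2\log|X|\le C_1\ell$ for an absolute constant $C_1$. If $c\le c_1$, with $c_1$ close enough to $1$, then $k$ is large enough that
$$B_c(X)\ge2^{k\ell/4}-1\ge|X|\,e^{k\ell/10}.$$
Let $\ell$ be the largest multiple of $k-1$ with $C_1\ell\le D$. For $D\ge D_0(c)$ we have $\ell\ge D/2C_1$, which proves the theorem for $c\le c_1$ with $R=\infty$.

### B.2 Larger Ratios

Let $c>c_1$. Fix an integer $g>3c^2$, and put $\Delta=\lfloor e^{D/6c^2}\rfloor$, which is at least $4$ for large $D$. By Erdős and Sachs (1963), there is a connected $\Delta$-regular graph $\mathsf G$ with girth at least $g$ and at most $\Delta^g$ vertices.

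Fix a vertex $v_0$. Let $X\subset\{0,1\}^{E(\mathsf G)}$ consist of the edge sets whose mod-2 boundary is $v_0+v$ for some vertex $v$, with $v=v_0$ allowed. Call $v$ the *endpoint* of the set. The squared distance between two points of $X$ is the size of their symmetric difference. That difference is an edge-disjoint union of cycles and of a path between the two endpoints. If it has fewer than $g$ edges, it is just a path.

**The bars.** Let $\Gamma$ be the graph of unit distances in $X$. The endpoint map makes $\Gamma$ a covering of $\mathsf G$, so $\Gamma$ is $\Delta$-regular with girth at least $g$. Also $\check C_{1/2}(X)=\Gamma$.

Put $R=c/2$. The ends of an edge of $\check C_R(X)$ are joined in $\Gamma$ by a unique shortest path, of length at most $c^2$. Replace each edge by this path. The resulting map on 1-chains fixes the chains of $\Gamma$. It sends the boundary of any triangle to a closed walk shorter than $g$, which is zero as a chain. Hence $H_1(\Gamma)\to H_1(\check C_R(X))$ is injective, and
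$$B_c(X;R)\ge\dim H_1(\Gamma)\ge(\Delta/2-1)\,|X|.$$

**The heat dimension.** Fix $x\in X$. A point at squared distance $j\ge1$ from $x$ is specified by a path from the endpoint of $x$ and a list of cycles, of total length $j$. There are at most $2^j$ choices for the lengths and $\Delta^j$ choices for the steps. There are at most $j/g$ cycles, so there are at most $\Delta^j$ choices for their starting vertices. In total there are at most $\Delta^{3j}$ such points.

If $\lambda=1/4t\ge6\log\Delta$, then
$$d_{\rm heat}(x,t)\le2\sum_{j\ge1}\lambda j\,\Delta^{3j}e^{-\lambda j}\le2\sum_{j\ge1}\lambda j\,e^{-\lambda j/2}\le1.$$
For all larger $t$ we have $R^2/t\le6c^2\log\Delta\le D$. Thus $D_x(R)\le D$.

Finally, for $D\ge D_0(c)$,
$$\Delta/2-1\ge e^{D/12c^2}\ge\exp\Big(\frac{1-c_1^{-2}}{12}\cdot\frac{D}{c^2-1}\Big).$$
This completes the proof of Theorem 4. ∎
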